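# Convex Optimization over Any Body with Nearly Linearly Many Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many statistical queries are needed to minimize the expectation of a random bounded convex function over a convex body $K\subset\mathbb R^d$. For error $\epsilon$ and inverse polynomial tolerance the answer is $\min\{d/\epsilon,d^2\}$, and it is the same for every $K$. The previous bound for general bodies was quadratic in $d$ even for constant error.

The main result is the algorithm. It queries only directional derivatives of a Gaussian smoothing of the objective, and its cost depends on $K$ only through the product of the Gaussian widths of $K$ and of its polar. As corollaries, we determine the two-party communication complexity of convex optimization on every convex body and obtain an accelerated directional-derivative method for smooth functions in every norm.

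## 1 Overview

Let $K\subset\mathbb R^d$ be a known convex body and let $D$ be an unknown distribution over convex functions $f:K\to[0,1]$. We want to minimize $F(x)\doteq\mathbb E_{f\sim D}[f(x)]$. A randomized algorithm *solves* $\mathrm{SCO}(K,\epsilon)$ if, for every $D$, it outputs $\hat x\in K$ with
$$\mathbb E F(\hat x)\le\inf_K F+\epsilon .$$
Up to a shift and a rescaling, this includes Lipschitz convex optimization over the unit ball of any norm. The algorithm sees $D$ only through a statistical query (SQ) oracle [Kea98, FGRVX17].

**Definition 1.1.** Let $\phi$ map samples to $[0,1]$ and let $p=\mathbb E_D[\phi]$. On query $\phi$, the oracle $\mathrm{STAT}_D(\tau)$ may return any number within $\tau$ of $p$. The oracle $\mathrm{VSTAT}_D(n)$ may return any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$.

We also consider the *two-party problem* of Tsitsiklis and Luo [TL87]. Here Alice holds $f_A$, Bob holds $f_B$, and $F=(f_A+f_B)/2$. The parties share random coins and may interact arbitrarily. The output must be determined by the transcript and the coins. A query to $\mathrm{STAT}(\tau)$ for the uniform distribution on $\{f_A,f_B\}$ can be answered with $O(\log(2/\tau))$ bits, so every SQ algorithm gives a protocol.

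### 1.1 The problem

The known SQ algorithms for this problem run a first-order method and obtain each gradient by high-dimensional mean estimation. In this way Feldman, Guzmán and Vempala [FGV17] use $\tilde O(d/\epsilon^{\max\{2,p\}})$ queries for Lipschitz functions on the $\ell_p$ ball, for fixed $p<\infty$. For an arbitrary body they use $O(d^2\log(1/\epsilon))$ queries to $\mathrm{STAT}(\Omega(\epsilon/d))$. Feldman [Fel17] showed that the mean estimation step needs a bound only on the variance, and not on the range.

The quadratic bound has a natural explanation. A gradient costs about $d$ queries, and on the cube every first-order method needs $\Omega(d)$ gradients even for constant error [NY83]. The same product appears in the protocol of [TL87] for the cube, which uses $\tilde O(d^2)$ bits against their lower bound of $\Omega(d\log(1/\epsilon))$. We ask whether this product is necessary, and how the number of queries depends on the shape of $K$.

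### 1.2 Our contribution

Throughout, $\tilde O$ and $\tilde\Omega$ hide powers of $\log(d/\epsilon)$, and no hidden factor depends on $K$.

**Theorem 1.2.** For every convex body $K\subset\mathbb R^d$ and $\epsilon\in(0,1/2]$, there is an algorithm that solves $\mathrm{SCO}(K,\epsilon)$ with $\tilde O(d/\epsilon)$ queries to $\mathrm{VSTAT}_D(\tilde O(d^2/\epsilon^3))$.

For constant error, the whole optimization therefore takes about as many queries as estimating one gradient. The next theorem shows that the better of this algorithm and the one of [FGV17] is optimal for each individual body.

**Theorem 1.3.** For every convex body $K\subset\mathbb R^d$ and $\epsilon\le1/64$, the two-party problem requires $\tilde\Omega(\min\{d/\epsilon,d^2\})$ bits. Consequently, solving $\mathrm{SCO}(K,\epsilon)$ requires $\tilde\Omega(\min\{d/\epsilon,d^2\})/\log(2/\tau)$ queries to $\mathrm{STAT}_D(\tau)$, for every $\tau\in(0,1)$.

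The algorithm convolves two functions with a Gaussian: the objective, and the support function of $K$. Neither result has to be very smooth in the worst direction, but both are smooth on average along a random Gaussian direction. We build a nearly unbiased gradient estimate that is a Gaussian vector multiplied by an independent length and a dependent sign. A symmetrization argument shows that the dependent sign costs only a factor of two. This is enough for acceleration, and the number of steps is proportional to the product of the Gaussian widths of $K$ and of its polar. In suitable coordinates that product is $\tilde O(d)$ for every body. Our queries have a large range but a much smaller variance, so we answer them using [Fel17].

Several ingredients come from earlier work. Gaussian smoothing and accelerated random search are developed in [NS17]. Dvurechensky, Gorbunov and Gasnikov [DGG21] combine random directions with an $\ell_1$ mirror step for functions that are smooth in $\ell_2$. Bounds for random search in terms of the trace of the Hessian appear in [YYFL23]. The smoothed support function is the potential of follow-the-perturbed-leader [ALST14], and we combine our two steps by linear coupling [AO17].

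Earlier lower bounds are linear in $d$ [TL87, AK21], or concern restricted algorithms [AS15], exact solutions [VWW20], one-way protocols [DKS19] or restricted first-order oracles [BKM25]. Since these do not give Theorem 1.3, we include a proof by reduction from detecting correlations [HLPS19].

We do not bound running time or optimize logarithmic factors. Our VSTAT parameter is larger than that of [FGV17]: by a factor $\tilde O(1/\epsilon)$ for general bodies, and by more for special ones such as the Euclidean ball. We leave open whether the number of queries and their accuracy can be optimal simultaneously.

### 1.3 Applications

The theorems determine the communication complexity of the two-party problem on every body, including the cube of [TL87], up to logarithmic factors. They also give protocols for deciding whether two convex sets meet and for submodular minimization. For functions that are smooth in an arbitrary norm, the same method needs only $O(d\log d/\sqrt\epsilon)$ directional derivatives. These statements are in Section 5.

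## 2 Preliminaries

We assume $d\ge2$. We write $\|\cdot\|$ for the Euclidean norm, $B_2$ for its unit ball and $G$ for a standard Gaussian vector. For a convex body $K$ with $0$ in its interior, define
$$\|x\|_K=\inf\{t>0:x\in tK\},\quad h_K(\theta)=\max_{x\in K}\langle\theta,x\rangle,\quad a(K)=\mathbb E\|G\|_K,\quad b(K)=\mathbb E\,h_K(G).$$
Then $a(K)=b(K^\circ)$, where $K^\circ$ is the polar body. Each $x\in K$ satisfies $b(K)\ge\mathbb E\max\{0,\langle G,x\rangle\}=\|x\|/\sqrt{2\pi}$. Applying this to $K$ and to $K^\circ$ gives
$$K\subseteq 3b(K)B_2,\qquad \|\cdot\|_K\text{ is }\sqrt{2\pi}\,a(K)\text{-Lipschitz}.\tag{1}$$

Let $\Lambda(K)$ be the infimum of $a(K')b(K')$ over invertible affine images $K'$ of $K$ with $0$ in the interior. We use five known results. The last three are needed only for the lower bound.

**Theorem 2.1** (the $MM^*$ estimate). If $K=-K$, then some linear image $K'$ has $a(K')b(K')=O(d\log d)$ [FT79, Pis89]. Every convex body has $\Lambda(K)=O(d\log^{c}d)$ for an absolute constant $c$ (Bizeul and Klartag [BK25], together with [Mil15]).

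**Theorem 2.2** ([Fel17]). Let $\phi$ be real-valued, with standard deviation $s$ under $D$ and $\mathbb E_D[\phi^2]\le B^2$ for a known $B\ge1$. For $\xi\in(0,1)$, one can estimate $\mathbb E_D[\phi]$ within $O(s\log n/\sqrt n)+\xi$ using $O(\log(nB/\xi))$ queries to $\mathrm{VSTAT}_D(n)$.

**Theorem 2.3** (the low $M^*$ estimate [PT86]). For every convex body $C\subset\mathbb R^d$ with $0$ in its interior, there is a subspace $E$ of dimension $\lfloor d/2\rfloor$ with $C\cap E\subseteq O(b(C)/\sqrt d)\,B_2$.

The non-symmetric case follows from the symmetric one by passing to $C-C$.

**Theorem 2.4** ([HLPS19, inequality (10)]). Let Alice and Bob hold the two coordinates of i.i.d. standard Gaussian pairs with correlation $\rho$. If $P_\rho$ is the law of the transcript of a protocol with at most $c$ bits, then $\mathrm{KL}(P_\rho\|P_0)\le\rho^2c$, measured in bits.

An $N\times N$ *Wigner matrix* is a symmetric matrix whose entries on and above the diagonal are independent centered Gaussians of variance $1/N$. Let $S(s)$ be the mass of $(s,\infty)$ under the semicircle law on $[-2,2]$.

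**Theorem 2.5** (see [GNTT18]). There is an absolute constant $c\ge1$ such that the following holds with probability $1-o(1)$ for $\Delta=\log^cN$. A Wigner matrix has operator norm at most $3$, and for every $s$ the number of its eigenvalues above $s$ is within $\Delta$ of $NS(s)$.

## 3 Optimization using statistical queries

### 3.1 Gaussian steps with a dependent sign

We first bound the effect of a Gaussian step whose sign is chosen after seeing its direction.

**Lemma 3.1.** Let $h:\mathbb R^d\to\mathbb R$ be convex, differentiable and Lipschitz. Let $u$ be standard Gaussian and let $\zeta\in\{-1,1\}$ depend on $u$ arbitrarily. For fixed $x,w\in\mathbb R^d$ and $t\ge0$,
$$\mathbb E\,h(x+w+t\zeta u)\le h(x)+t\langle\nabla h(x),\mathbb E[\zeta u]\rangle+2\big(\mathbb E\,h(x+w+tu)-h(x)\big)-\langle\nabla h(x),w\rangle .$$

*Proof.* The function $J(v)=h(x+v)-h(x)-\langle\nabla h(x),v\rangle$ is nonnegative. Hence $J(w+t\zeta u)\le J(w+tu)+J(w-tu)$. The two terms on the right have the same expectation. Take expectations and rearrange. ∎

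Suppose that we can ask for inner products $\langle g,v\rangle$ with an unknown vector $g$, and receive them with adversarial error at most $\beta$. The following estimator of $g$ has the form required by Lemma 3.1.

1. Draw a standard Gaussian $u'$ and receive the answer $s'$ for $\langle g,u'\rangle$. Set $\nu=\frac\pi2|s'|$.
2. Draw a fresh standard Gaussian $u$ and receive the answer $s$ for $\langle g,u\rangle$. Let $\zeta\in\{-1,1\}$ be the sign of $s$.
3. Return $\hat g=\nu\zeta u$.

Given the outcome of step 1, the length $\nu$ is fixed and $u$ is still standard Gaussian. Let $\mu$ be the conditional expectation of $\zeta u$ given that outcome.

**Lemma 3.2.** We have $\|\mu\|\le1$, $\ \|\mathbb E\hat g-g\|\le4\beta$, and $\mathbb E\nu^2\le5(\|g\|^2+\beta^2)$.

*Proof.* For a unit vector $e$ we have $\langle\mu,e\rangle\le\mathbb E|\langle u,e\rangle|\le1$. Also $\mathbb E\nu^2\le\frac{\pi^2}{2}(\|g\|^2+\beta^2)$. It remains to bound the bias. If $g=0$, the bound follows from $\nu\le\pi\beta/2$.

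Otherwise let $\nu_0,\zeta_0,\mu_0$ be the values obtained with exact answers. Then $\mathbb E\nu_0=\sqrt{\pi/2}\,\|g\|$ and $\mu_0=\sqrt{2/\pi}\,g/\|g\|$, so $\mathbb E[\nu_0\mu_0]=g$.

The signs $\zeta$ and $\zeta_0$ can differ only when $|\langle g,u\rangle|\le\beta$. This event has probability at most $\sqrt{2/\pi}\,\beta/\|g\|$. Conditioned on it, $\langle u,e\rangle$ has second moment at most $1$ for every unit vector $e$. Therefore $\|\mu-\mu_0\|\le2\sqrt{2/\pi}\,\beta/\|g\|$, and
$$\|\mathbb E[\nu\mu]-g\|\le\mathbb E|\nu-\nu_0|+\mathbb E\big[\nu_0\|\mu-\mu_0\|\big]\le\tfrac\pi2\beta+2\beta\le4\beta.\qquad∎$$

### 3.2 Acceleration with a smoothed support function

Let $\Phi:\mathbb R^d\to\mathbb R$ be convex and differentiable, with directional derivatives available within error $\beta$. Write $b=b(K)$, fix $\eta>0$, and set
$$\gamma=20b/\eta,\qquad\Psi(\theta)=\mathbb E\,h_K(\theta+\gamma G),\qquad A_k=k(k+1)/2 .$$
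The function $\Psi$ is convex and differentiable, and its gradients lie in $K$.

Start from $y_0=\theta_0=0$ and repeat the following for $k=1,\dots,T$. We write $\mathbb E_k$ for expectation given everything before step 3 of iteration $k$.

1. Set $z_k=\nabla\Psi(\theta_{k-1})$ and $w_k=(A_{k-1}y_{k-1}+kz_k)/A_k$.
2. Find a point $x_k$ whose gradient $g_k=\nabla\Phi(x_k)$ satisfies $\langle g_k,w_k-x_k\rangle\ge0$.
3. Compute the estimate $\hat g_k$ of Section 3.1 and set $\theta_k=\theta_{k-1}-k\hat g_k$.
4. Find a point $y_k$ such that
$$\mathbb E_k\Phi(y_k)\le\Phi(x_k)-\tfrac\eta2(\|g_k\|^2+\beta^2)+17\eta\beta^2.\tag{2}$$

Steps 2 and 4 are implemented in Section 3.3. The points $x_k$ and $y_k$ may lie outside $K$.

**Lemma 3.3.** For every $x^*\in K$,
$$\mathbb E\Phi(y_T)-\Phi(x^*)\le\frac{40b^2}{\eta T^2}+17T\eta\beta^2+24\beta b .$$

*Proof.* Let $P(\theta)=\Psi(\theta)-\langle\theta,x^*\rangle$. Then $P\ge0$ and $P(0)=\gamma b$. Since $h_K$ is sublinear, every fixed $t$ satisfies
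$$\mathbb E\Psi(\theta+tu)-\Psi(\theta)=\mathbb E\,h_K\big(\theta+\sqrt{\gamma^2+t^2}\,G\big)-\mathbb E\,h_K(\theta+\gamma G)\le\big(\sqrt{\gamma^2+t^2}-\gamma\big)b\le\frac{t^2b}{2\gamma}.$$

Condition on the first step of the estimator and apply Lemma 3.1 to $\Psi$, with $w=0$, $t=k\nu$ and sign $-\zeta$. Then average, using Lemma 3.2 and the bound $\|z_k-x^*\|\le6b$ from (1). This gives
$$\mathbb E_kP(\theta_k)\le P(\theta_{k-1})-k\langle g_k,z_k-x^*\rangle+24k\beta b+\frac{5k^2b}{\gamma}(\|g_k\|^2+\beta^2).\tag{3}$$

By convexity of $\Phi$ and the definition of $w_k$,
$$A_{k-1}\Phi(y_{k-1})+k\Phi(x^*)\ge A_k\Phi(x_k)+A_k\langle g_k,w_k-x_k\rangle-k\langle g_k,z_k-x^*\rangle.\tag{4}$$
The middle term on the right is nonnegative by step 2.

Let $V_k=A_k(\Phi(y_k)-\Phi(x^*))+P(\theta_k)$. Add $A_k$ times (2) to (3) and use (4). The terms $\langle g_k,z_k-x^*\rangle$ cancel. The total coefficient of $\|g_k\|^2+\beta^2$ is nonpositive, because $5k^2b/\gamma=\eta k^2/4\le\eta A_k/2$. Hence
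$$\mathbb E_kV_k\le V_{k-1}+17A_k\eta\beta^2+24k\beta b .$$
Sum over $k$, use $V_0=20b^2/\eta$ and $P\ge0$, and divide by $A_T\ge T^2/2$. ∎

### 3.3 Descent for a smoothed function

Let $\epsilon\le1/2$. In this subsection $\bar F:\mathbb R^d\to[0,\infty)$ is convex and $(1/\epsilon)$-Lipschitz, and satisfies $\mathbb E\bar F(G)\le2$. We take
$$\Phi(x)=\mathbb E\bar F(x+\epsilon G),\qquad\eta=\epsilon/112 .$$
Then $\|\nabla\Phi\|\le1/\epsilon$. The identity $\nabla\Phi(x)=\mathbb E[\bar F(x+\epsilon G)G]/\epsilon$ shows that $\nabla\Phi$ is $(1/\epsilon^2)$-Lipschitz.

Step 2 is a search along a segment.

**Lemma 3.4.** Given $w$, one can find $x$ on the segment $[0,w]$ such that
$$\langle\nabla\Phi(x),w-x\rangle\ge0\qquad\text{and}\qquad\langle\nabla\Phi(x),x\rangle\le1,$$
using $O(\log(2+\|w\|/\epsilon))$ derivatives in direction $w$, each with error at most $1/8$.

*Proof.* Let $\psi(s)=\langle\nabla\Phi(sw),w\rangle$. If the estimate of $\psi(1)$ is at most $3/4$, take $x=w$. If the estimate of $\psi(0)$ is at least $1/4$, take $x=0$.

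Otherwise bisect $[0,1]$, keeping an estimate below $1/4$ at the left end and above $3/4$ at the right end. Stop at the first $s$ whose estimate lies in $[1/4,3/4]$. Then $\psi(s)\in[0,1]$, so $x=sw$ has both properties. Before the search stops, the true values at the two ends differ by at least $1/4$. The bound on the number of steps follows because $\psi$ is $(\|w\|^2/\epsilon^2)$-Lipschitz. ∎

In step 4 we pay for the noise in $\hat g$ by also contracting slightly towards the origin.

**Lemma 3.5.** Let $g=\nabla\Phi(x)$ satisfy $\langle g,x\rangle\le1$, and let $\hat g=\nu\zeta u$ be its estimate. Define
$$t=\min\{\eta\nu,1/2\},\qquad\delta=\frac{\sqrt{\epsilon^2+t^2}-\epsilon}{1-\epsilon},\qquad y=(1-\delta)x-t\zeta u .$$
Then $\mathbb E\Phi(y)\le\Phi(x)-\frac\eta2(\|g\|^2+\beta^2)+17\eta\beta^2$.

*Proof.* Condition on the first step of the estimator, which fixes $t$ and $\delta$. We have $0\le\delta\le\min\{1,t^2/\epsilon\}$ and $\sqrt{\epsilon^2+t^2}=(1-\delta)\epsilon+\delta$. By convexity and nonnegativity of $\bar F$,
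$$\mathbb E\Phi((1-\delta)x+tu)=\mathbb E\bar F\big((1-\delta)(x+\epsilon G)+\delta G\big)\le\Phi(x)+2\delta .$$
Lemma 3.1 with $w=-\delta x$ and sign $-\zeta$ now bounds the conditional expectation of $\Phi(y)$ by
$$\Phi(x)-t\langle g,\mu\rangle+4\delta+\delta\langle g,x\rangle\le\Phi(x)-t\langle g,\mu\rangle+5\eta^2\nu^2/\epsilon .$$

Since $0\le\eta\nu-t\le\eta^2\nu^2/2$ and $|\langle g,\mu\rangle|\le1/\epsilon$, replacing $t$ by $\eta\nu$ costs at most $\eta^2\nu^2/(2\epsilon)$. Averaging and applying Lemma 3.2 gives
$$\mathbb E\Phi(y)\le\Phi(x)-\eta\|g\|^2+4\eta\beta\|g\|+\frac{28\eta^2}{\epsilon}(\|g\|^2+\beta^2).$$
To finish, use $4\beta\|g\|\le\|g\|^2/4+16\beta^2$ and $28\eta/\epsilon=1/4$. ∎

### 3.4 General case

Theorem 1.2 follows from Theorem 2.1 and the next statement.

**Theorem 3.6.** For $\epsilon\le1/2$, the problem $\mathrm{SCO}(K,\epsilon)$ can be solved with $O(\Lambda(K)\log^{5/2}(d/\epsilon)/\epsilon)$ queries to $\mathrm{VSTAT}_D(\tilde O(\Lambda(K)^2/\epsilon^3))$.

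*Proof.* It suffices to achieve error $7\epsilon$.

*Coordinates.* Apply an affine map so that $a(K)b(K)\le2\Lambda(K)$. Then dilate so that
$$a(K)=\Big(1+\sqrt{4\pi\ln(d/\epsilon^2)}\Big)^{-1}.$$
Now $b=O(\Lambda(K)\sqrt{\log(d/\epsilon)})$. By (1) we have $B_2\subseteq K$, and so $b\ge\mathbb E\|G\|\ge1$. By (1) and Gaussian concentration, $\Pr[G\notin K]\le\epsilon^2/d$. The Cauchy–Schwarz inequality then gives $\mathbb E\,\mathrm{dist}(G,K)\le\epsilon$.

*Extending the samples.* For $y\in K$, the ball of radius $\epsilon$ around $(1-\epsilon)y$ lies in $K$. Thus the subgradients of a sample $f$ at that point have norm at most $1/\epsilon$, and $y\mapsto f((1-\epsilon)y)$ is $(1/\epsilon)$-Lipschitz on $K$. Define
$$\bar f(x)=\min_{y\in K}\big\{f((1-\epsilon)y)+\|x-y\|/\epsilon\big\}.$$
This function is convex and $(1/\epsilon)$-Lipschitz on $\mathbb R^d$, and
$$\mathrm{dist}(x,K)/\epsilon\le\bar f(x)\le1+\mathrm{dist}(x,K)/\epsilon.\tag{5}$$
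In particular $\mathbb E\bar f(G)\le2$. On $K$ we have $\bar f\le f+\epsilon$ by convexity. Let $\Pi$ be the Euclidean projection onto $K$. Since $\|\Pi x-y\|\le\|x-y\|$ for $y\in K$, we also have $f((1-\epsilon)\Pi x)\le\bar f(x)$ for all $x$.

*Optimization.* The function $\bar F=\mathbb E_f\bar f$ satisfies the assumptions of Section 3.3. Run the method of Section 3.2, using Lemmas 3.4 and 3.5, with
$$T=\lceil70b/\epsilon\rceil,\qquad\beta=\epsilon/(24b).$$
Output $\hat x=(1-\epsilon)\Pi y_T$. Each of the three error terms in Lemma 3.3 is at most $\epsilon$.

Let $x^\circ$ minimize $\bar F$ on $K$ and take $x^*=(1-\epsilon)x^\circ$. By convexity,
$$\Phi(x^*)=\mathbb E\bar F((1-\epsilon)x^\circ+\epsilon G)\le\bar F(x^\circ)+2\epsilon\le\inf_KF+3\epsilon .$$
Also $F(\hat x)\le\bar F(y_T)\le\Phi(y_T)$, where the second inequality is Jensen's. Hence $\mathbb EF(\hat x)\le\inf_KF+6\epsilon$, provided that all directional derivatives have the required accuracy.

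*Answering the queries.* Let $\Phi_f(x)=\mathbb E_G\bar f(x+\epsilon G)$. The derivative $\langle\nabla\Phi(x),v\rangle$ is the mean under $D$ of
$$\phi(f)=\langle\nabla\Phi_f(x),v\rangle,\qquad|\phi|\le\|v\|/\epsilon .$$
We estimate this mean by Theorem 2.2, so we need to bound the variance of $\phi$ and the length of $v$.

For $e\in B_2$, convexity gives $\Phi_f(e/2)\le\frac12\bar f(e)+\frac12\mathbb E\bar f(2\epsilon G)\le2$. Since $\Phi_f\ge0$, it follows that $\langle\nabla\Phi_f(x),e/2-x\rangle\le2$. Maximizing over $e$ yields
$$\|\nabla\Phi_f(x)\|\le4+2\langle\nabla\Phi_f(x),x\rangle .$$
At $x=x_k$ the right side has mean at most $6$, by Lemma 3.4. The left side is at most $1/\epsilon$. Therefore the matrix $\Sigma_k=\mathbb E_f[\nabla\Phi_f(x_k)\nabla\Phi_f(x_k)^\top]$ has trace at most $6/\epsilon$.

Moreover, $\Phi(x_k)\le\Phi(0)+\langle g_k,x_k\rangle\le3$. By (1) and (5), this implies $\|x_k\|\le3b+2$. Hence $\|w_{k+1}\|\le3b+2+\|u_k\|/2$, where $u_k$ is the second Gaussian direction of iteration $k$.

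For a nonzero positive semidefinite $\Sigma$, Jensen's inequality gives $\mathbb E\exp(G^\top\Sigma G/(4\,\mathrm{tr}\,\Sigma))\le\sqrt2$. So, except with probability $\epsilon$, both Gaussian directions $v$ of every iteration $k$ satisfy
$$v^\top\Sigma_kv=O(\log(T/\epsilon)/\epsilon),\qquad\|v\|^2=O(d\log(T/\epsilon)).\tag{6}$$
Under (6), the queries of the estimator have variance $\tilde O(1/\epsilon)$ and need accuracy $\beta$. The queries of Lemma 3.4 have variance $\tilde O(b^2/\epsilon^2)$ and need accuracy $1/8$. Theorem 2.2 answers each of them with $O(\log(d/\epsilon))$ queries to $\mathrm{VSTAT}_D(\tilde O(b^2/\epsilon^3))$. The total is $O(T\log^2(d/\epsilon))$ queries. If this budget is exceeded, the algorithm stops and outputs $0$.

Finally, compare the actual run with one that receives exact derivatives from the first violation of (6) onwards. The analysis above applies to the second run. The two runs agree except with probability $\epsilon$, and $F$ takes values in $[0,1]$. The expected error is therefore at most $7\epsilon$. ∎

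## 4 Lower bound

A correlation of $\tilde O(1/N)$ between two Wigner matrices noticeably changes the number of eigenvalues of their sum above a fixed level. We detect this change with a convex program in dimension $\tilde O(N)$. The program uses a rational filter of Newman's type [New64]. The idea of reading an eigenvalue count from the approximate kernel of a chain of equations is borrowed from domain-wall fermions [Kap92].

### 4.1 Counting eigenvalues with a convex program

Take $\Delta$ from Theorem 2.5 and let $\rho=C\Delta/N$ for a large constant $C$. For $\sigma\in\{-1,1\}$, Alice and Bob receive Wigner matrices $X$ and $Y$ whose corresponding entries have correlation $\sigma\rho$.

**Lemma 4.1.** For large $N$, the parties can use shared randomness, without communication, to construct convex functions $\ell_A\ge0$ and $\ell_B\ge-1$ in dimension $O(N\log^2N)$. Both vanish at $0$ and are $L_0$-Lipschitz, where $L_0=O(N\sqrt\Delta\log N)$. For each $\sigma$, with probability at least $0.99$ their sum $\ell$ satisfies:

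* if $\sigma=-1$, then $\ell\ge0$ everywhere;
* if $\sigma=1$, then $\ell(w)\le-0.99$ for some $w$ with $\|w\|\le W=O(\sqrt\Delta)$.

*Proof.* Let $H=(X+Y)/\sqrt2-I$ and $q=\lfloor NS(1)\rfloor=\Theta(N)$. The matrix $H+I$ is $\sqrt{1+\sigma\rho}$ times a Wigner matrix. The semicircle density is bounded, and it is positive at $1$. So Theorem 2.5 gives the following with probability $1-o(1)$.

* If $\sigma=1$, at least $q+1$ eigenvalues of $H$ exceed $1/N$.
* If $\sigma=-1$, at most $q-2$ eigenvalues of $H$ exceed $-1/N$.
* We have $\|H\|\le6$, and each interval $[-s,s]$ contains $O(Ns+\Delta)$ eigenvalues.

Summing the last bound over dyadic values of $s$ shows that the eigenvalues $\lambda$ of $H$ satisfy
$$\sum_{|\lambda|\ge1/N}1/|\lambda|=O(N\Delta).\tag{7}$$

*The functions.* Let $\omega_1,\dots,\omega_L$ list the numbers $8\cdot2^{-j}$ for $0\le j\le\lceil\log_28N\rceil$, each repeated $\lceil2\log_2N\rceil$ times. Then $L=O(\log^2N)$ and $\sum_i\omega_i=O(\log N)$. The parties share a standard Gaussian $v\in\mathbb R^N$ and a $q\times N$ matrix $\Gamma$ with independent centered Gaussian entries of variance $1/N$.

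The variable is $w=(x_0,y_1,\dots,y_L,p_1,\dots,p_L)$, with each block in $\mathbb R^N$. Define the linear expressions
$$x_i=x_{i-1}-\sqrt{2\omega_i}\,y_i,\qquad r_i=(H+\omega_i)y_i-\sqrt{2\omega_i}\,x_{i-1},$$
and the linear maps
$$M_Aw=\big(Xy_i/\sqrt2-p_i\big)_{i\le L},$$
$$M_Bw=\Big(\big(p_i+(Y/\sqrt2-I+\omega_i)y_i-\sqrt{2\omega_i}\,x_{i-1}\big)_{i\le L},\ x_L,\ \Gamma x_0\Big).$$
The $i$-th blocks of these two vectors add up to $r_i$. Hence each of $\|(r_i)_i\|$, $\|x_L\|$ and $\|\Gamma x_0\|$ is at most $\mathcal R(w)\doteq\|M_Aw\|+\|M_Bw\|$.

For $Q$ a large constant times $N\sqrt\Delta$, set
$$\ell_A(w)=Q\|M_Aw\|,\qquad\ell_B(w)=Q\|M_Bw\|-\min\{\langle v,x_0\rangle,1\}.$$
Alice uses the zero function instead if $\|X\|>3$. Bob does so if $\|Y\|>3$, $\|\Gamma\|>3$ or $\|v\|>2\sqrt N$. These events have probability $o(1)$. Outside them $\|M_A\|,\|M_B\|=O(\log N)$, which gives the Lipschitz bound.

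Fix $H$ with the properties listed above, and use a superscript $\lambda$ for the coordinate along an eigenvector with eigenvalue $\lambda$. Expanding the definitions gives $(x_{i-1}^\lambda)^2-(x_i^\lambda)^2=2\lambda(y_i^\lambda)^2-2y_i^\lambda r_i^\lambda$. Therefore
$$(x_0^\lambda)^2-(x_L^\lambda)^2=\sum_{i\le L}\big(2\lambda(y_i^\lambda)^2-2y_i^\lambda r_i^\lambda\big).\tag{8}$$

*The case $\sigma=-1$.* For $\lambda<0$, maximizing each summand of (8) over $y_i^\lambda$ gives
$$(x_0^\lambda)^2\le(x_L^\lambda)^2+\frac1{2|\lambda|}\sum_i(r_i^\lambda)^2.\tag{9}$$
Split $\Gamma=(\Gamma_1,\Gamma_2)$ and $v=(v_1,v_2)$ in the eigenbasis, where the first part corresponds to the $k\le q-2$ eigenvalues above $-1/N$. These four parts are independent. Put
$$\xi=\Gamma_1(\Gamma_1^\top\Gamma_1)^{-1}v_1,\qquad c=v_2-\Gamma_2^\top\xi .$$
Then $\langle v,x_0\rangle=\langle\xi,\Gamma x_0\rangle+\sum_{\lambda\le-1/N}c^\lambda x_0^\lambda$. By (9) and Cauchy–Schwarz, every $w$ satisfies
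$$\langle v,x_0\rangle\le\Big(\|\xi\|+\|c\|+\Big(\sum_{\lambda\le-1/N}(c^\lambda)^2/|\lambda|\Big)^{1/2}\Big)\mathcal R(w).$$
The formula for the mean of an inverse Wishart matrix gives $\mathbb E\|\xi\|^2=Nk/(q-k-1)\le N^2$. It follows that $\mathbb E(c^\lambda)^2\le1+N$. By (7), the coefficient of $\mathcal R(w)$ has second moment $O(N^2\Delta)$. With probability $0.995$ it is at most $Q$, and then $\ell\ge0$.

*The case $\sigma=1$.* Let $E_+$ be the span of the eigenvectors with $\lambda>1/N$. Choose $x_0$ uniformly from the unit sphere of the nonzero space $E_+\cap\ker\Gamma$. By rotation invariance of $\Gamma$, this vector is uniform on the unit sphere of $E_+$. It is independent of $v$.

Choose $y_i\in E_+$ so that every $r_i=0$, and set $p_i=Xy_i/\sqrt2$. Then
$$x_L^\lambda=x_0^\lambda\prod_{i\le L}\frac{\lambda-\omega_i}{\lambda+\omega_i}.$$
All factors have absolute value at most $1$. At least $2\log_2N$ of them have $\omega_i\in[\lambda,2\lambda]$, and hence absolute value at most $1/3$. Thus $\mathcal R(w)=\|x_L\|\le N^{-3}$.

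By (8) and (7),
$$\mathbb E\sum_i\|y_i\|^2\le\frac1{\dim E_+}\sum_{\lambda>1/N}\frac1{2\lambda}=O(\Delta).$$
Also $\langle v,x_0\rangle$ is standard Gaussian. So with probability $0.995$ we have both $\|w\|=O(\sqrt\Delta)$ and $|\langle v,x_0\rangle|=\Omega(1)$. The point $w/\langle v,x_0\rangle$ then has norm $O(\sqrt\Delta)$ and value at most $O(QN^{-3})-1\le-0.99$. ∎

### 4.2 The Euclidean ball

**Lemma 4.2.** Let $\min\{d,1/\epsilon\}$ exceed a large constant. Suppose that, for all convex $1$-Lipschitz functions $\varphi_A,\varphi_B$ on $\mathbb R^d$ that vanish at $0$, a protocol outputs $\hat w\in\mathbb R^d$ with
$$\mathbb E(\varphi_A+\varphi_B)(\hat w)\le\min_{B_2}(\varphi_A+\varphi_B)+\epsilon .$$
Then it uses $\tilde\Omega(d\min\{d,1/\epsilon\})$ bits.

*Proof.* Take the largest $N$ for which the dimension in Lemma 4.1 is at most $d$ and $\epsilon L_0W\le0.01$. Then $N=\tilde\Omega(\min\{d,1/\epsilon\})$. We can place $m=\Omega(d/(N\log^2N))$ independent instances $\ell_1,\dots,\ell_m$ on disjoint blocks of coordinates. Give them independent uniform signs $\sigma_1,\dots,\sigma_m$.

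Each party's share of $\frac1m\sum_j\ell_j(w_j)$ is $(L_0/\sqrt m)$-Lipschitz. On the ball of radius $W\sqrt m$, the expected minimum of this average is at most $-0.49$. To see this, use the point from Lemma 4.1 in each block with $\sigma_j=1$ where it exists, and $0$ in the other blocks. After rescaling, the protocol therefore finds $\hat w$ with
$$\mathbb E\,\frac1m\sum_j\ell_j(\hat w_j)\le-0.48.\tag{10}$$

For each $j$, Alice sends her share of $\ell_j(\hat w_j)$, capped at $1$ and rounded up to a multiple of $0.01$. Bob adds his share. He announces $\hat\sigma_j=1$ if the result is negative and $\hat\sigma_j=-1$ otherwise. This costs $O(m)$ bits in total.

If $\hat\sigma_j=-1$, then $\ell_j(\hat w_j)\ge-0.01$. In all cases $\ell_j\ge-1$. So (10) implies $\Pr[\hat\sigma_j=1]\ge0.47$ for a uniformly random $j$. If $\hat\sigma_j=1$, then $\ell_j(\hat w_j)<0$, so $\Pr[\hat\sigma_j=1,\sigma_j=-1]\le0.005$. Together these give $\Pr[\hat\sigma_j\ne\sigma_j]\le0.04$. By Fano's inequality, the transcript carries at least $m/2$ bits of information about $(\sigma_j)_j$, given the shared randomness.

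Let the original protocol use $c$ bits, and fix the shared randomness. For each sign vector, flipping Bob's inputs in the negative blocks makes all correlations equal to $\rho$ and preserves the law of uncorrelated inputs. By Theorem 2.4, the transcript law for each sign vector is within KL divergence $\rho^2(c+O(m))$ of one common law. This also bounds the mutual information. Hence
$$c\ge\frac m{2\rho^2}-O(m)=\Omega(mN^2/\Delta^2)=\tilde\Omega(dN).\qquad∎$$

### 4.3 General case

*Proof of Theorem 1.3.* Choose coordinates with $a(K)b(K)\le2\Lambda(K)$, and let $C=K-K$. We first find a nearly Euclidean projection of a section of $K$, as in the standard proof of Milman's quotient-of-subspace theorem (see [Pis89]).

Theorem 2.3 gives a subspace $E$ with $C\cap E\subseteq RB_2$, where $R=O(b(K)/\sqrt d)$. By Jensen's inequality, the polar of $K\cap E$ inside $E$ has Gaussian width at most $a(K)$. Apply Theorem 2.3 to this polar and take polars again. We obtain a subspace $E'\subseteq E$ of dimension $\lfloor d/4\rfloor$ whose orthogonal projection $P$ satisfies
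$$P(K\cap E)\supseteq rB_2\cap E',\qquad r=\Omega(\sqrt d/a(K)).$$
By Theorem 2.1, the ratio $\kappa=R/r=O(\Lambda(K)/d)$ is polylogarithmic in $d$.

Let $\varphi$ be convex and $1$-Lipschitz on $E'$, with $\varphi(0)=0$. The function $e\mapsto\varphi(Pe/r)$ is $\kappa$-Lipschitz on $E$ in the norm $\|\cdot\|_C$. Define
$$\tilde\varphi(x)=\inf_{e\in E}\big\{\varphi(Pe/r)+\kappa\|x-e\|_C\big\}+\kappa\,\mathrm{dist}_C(x,E).$$
This function is convex and equals $\varphi(Px/r)$ on $E$. It takes values in $[-\kappa,2\kappa]$ on $K$, because $K\subseteq C$. If $e(x)$ is a point of $E$ nearest to $x$ in $\|\cdot\|_C$, then $\tilde\varphi(x)\ge\varphi(Pe(x)/r)$.

Given $\varphi_A$ and $\varphi_B$, the parties run the protocol for $K$ on $(\tilde\varphi_A+\kappa)/(3\kappa)$ and $(\tilde\varphi_B+\kappa)/(3\kappa)$. They output $Pe(\hat x)/r$. Since $P(K\cap E)/r$ contains the unit ball of $E'$, this solves the problem of Lemma 4.2 with error $6\kappa\epsilon$. The theorem follows whenever $d$ is large and $1/\epsilon$ exceeds a sufficiently large power of $\log d$.

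In the remaining cases it is enough to prove a bound of $\Omega(d)$. The Rogers–Shephard inequality gives $\mathrm{vol}(C)\le4^d\,\mathrm{vol}(K)$. So $K$ contains $2^d$ points at pairwise $\|\cdot\|_C$-distance more than $1/8$. Give both parties the function $\|x-p\|_C$, where $p$ is a random one of these points. If $\epsilon\le1/64$, the output identifies $p$ with probability at least $3/4$. The transcript must therefore have at least $d-1$ bits.

The bound on queries follows from the simulation described in Section 1. ∎

The hard functions above are $1$-Lipschitz in $\|\cdot\|_{K-K}$. Hence Theorem 1.3 also holds for Lipschitz functions in every norm, and in particular for the class of [TL87].

## 5 Applications

**Corollary 5.1.** Let each of $m$ machines hold a convex function from $K$ to $[0,1]$. With shared randomness and a coordinator, they can minimize the average of these functions to expected error $\epsilon$, with each machine sending and receiving $\tilde O(\min\{d/\epsilon,d^2\})$ bits. For two parties and $\epsilon\le1/64$, this is optimal for every $K$ up to logarithmic factors.

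*Proof.* Run the algorithm of Theorem 1.2 or that of [FGV17], whichever uses fewer queries. To answer a query $\phi$, each machine sends $\phi(f_i)$ with $O(\log(d/\epsilon))$ bits of precision, and the coordinator returns the rounded average. Optimality is Theorem 1.3. ∎

**Corollary 5.2.** Two parties can solve each of the following problems with success probability $2/3$.

1. They hold nonempty convex subsets of the unit ball of any norm on $\mathbb R^d$, and must decide whether the sets intersect or are at distance at least $\alpha$. This takes $\tilde O(d/\alpha)$ bits.
2. They hold submodular functions on a $d$-element set, with integer values in $[-M,M]$, and must minimize the sum exactly. This takes $\tilde O(dM)$ bits.

*Proof.* For the first problem, each party uses half the distance to its set. The minimum of the average is either $0$ or at least $\alpha/4$. Solve with error a small multiple of $\alpha$, then exchange approximate values at the output and apply Markov's inequality.

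For the second, rescale the Lovász extensions on $[0,1]^d$ and solve with error a small multiple of $1/M$. Rounding at a shared uniform threshold gives a set whose expected excess value is at most $1/3$. By integrality, this set is optimal with probability at least $2/3$. ∎

**Corollary 5.3.** Let $K$ be the unit ball of any norm on $\mathbb R^d$. Let $F:\mathbb R^d\to\mathbb R$ be convex and differentiable, with
$$F(x+v)\le F(x)+\langle\nabla F(x),v\rangle+\tfrac12\|v\|_K^2\quad\text{for all }x,v.$$
Then $O(d\log d/\sqrt\epsilon)$ exact directional derivatives of $F$ suffice to find $y\in\mathbb R^d$ with $\mathbb EF(y)\le\min_KF+\epsilon$.

*Proof.* By Theorem 2.1 we may assume $a(K)=1$ and $b=O(d\log d)$. By (1) and the Gaussian Poincaré inequality, $\mathbb E\|G\|_K^2\le8$. Run the method of Section 3.2 with $\Phi=F$, $\beta=0$, $\eta=1/40$, $x_k=w_k$ and $y_k=x_k-\eta\hat g_k$. Lemma 3.2 gives
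$$\mathbb E_kF(y_k)\le F(x_k)-\eta\|g_k\|^2+20\eta^2\|g_k\|^2,$$
which is (2). By Lemma 3.3, the error after $2T$ derivatives is at most $1600\,b^2/T^2$. ∎
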